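\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PD}{{\rm PD}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmax}{\operatorname*{argmax}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}

\title[Hitting partitions of fields with a nugget]{Hitting partitions determine max-stable fields with a non-degenerate i.i.d.\ nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}

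\begin{document}\sloppy
\begin{abstract}
The hitting partition of a max-stable field records which sites receive their maxima from the same storm. We consider fields obtained from a stochastically continuous latent max-stable field by multiplying each storm at each site by an i.i.d.\ nugget. The margins are standardized, and the sites form a countable set without isolated points. We prove that, if the nugget is not almost surely constant, then the law of the hitting partition determines the laws of the nugget, of the latent field, and of the field itself. No parametric form is assumed. The statement fails for a constant nugget. As a consequence, among max-stable sequences with i.i.d.\ spectral marks, the Poisson--Dirichlet partition $\PD(\alpha,0)$ characterizes the $\alpha$-logistic model. We also give partial extensions to max-infinitely-divisible fields.
\end{abstract}

\maketitle

\section{Introduction}

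When maxima are recorded at several sites, one often knows their dates, and hence which of them were caused by the same event. In a max-stable model this information is a random partition of the sites, called the {\em hitting partition}. It appears in conditional sampling \cite{WS,DE}, in likelihood inference \cite{ST}, and in the study of random tessellations \cite{DK}. Dombry, Ribatet and Stoev \cite{DRS} proposed to measure extremal dependence through it, and showed that two sites share a block with probability equal to their Kendall's $\tau$. Stoev and Wang \cite{SW} found its entire law for sequences with i.i.d.\ Fr\'echet marks. In particular, they showed that the $\alpha$-logistic model yields the Poisson--Dirichlet partition $\PD(\alpha,0)$.

This paper is about the inverse question: how much of the model does the hitting partition retain? On finitely many sites its law consists of finitely many numbers, so one can only expect to identify a parametric family. We show that on a dense set of sites, and in the presence of a nugget effect, it retains everything.

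We first describe the model. Let $T$ be a countable set of sites, with a pseudometric $d$ such that every ball of positive radius contains infinitely many sites. The main examples are a countable dense subset of $\R^m$, and $T=\N$ with $d\equiv0$. Let $\{\xi_\ell\}_{\ell\in\N}$ be a Poisson process on $(0,\infty)$ with intensity $x^{-2}dx$. Let $\{f_\ell\}_{\ell\in\N}$ be i.i.d.\ copies of a non-negative process $f$ on $T$ such that
\[
\E f(t)=1\quad\mbox{and}\quad \E|f(s)-f(t)|\to0\ \mbox{ as } d(s,t)\to0,\qquad t\in T.
\]
Let $\{Y_\ell(t)\}_{\ell\in\N,t\in T}$ be i.i.d.\ non-negative {\em marks} with mean one and distribution function $F$. The three families are independent. Set
\begin{equation}\label{eq:model}
X(t):=\bigvee_{\ell=1}^\infty\xi_\ell f_\ell(t),\qquad Z(t):=\bigvee_{\ell=1}^\infty\xi_\ell f_\ell(t)Y_\ell(t),\qquad t\in T.
\end{equation}
Both fields are max-stable with standard $1$-Fr\'echet margins. We call $\xi_\ell f_\ell$ the {\em storms}, $X$ the {\em latent field} and $F$ the {\em nugget law}. By de Haan's representation \cite{deH}, $X$ can be any stochastically continuous max-stable field with these margins. The {\em winner} at $t$ is
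\[
\ell^*(t):=\argmax_{\ell\in\N}\ \xi_\ell f_\ell(t)Y_\ell(t),
\]
and the hitting partition $\Pi$ of $T$ puts $s$ and $t$ in one block if and only if $\ell^*(s)=\ell^*(t)$.

Fr\'echet marks give the model of Reich and Shaby \cite{RS}. Log-normal marks give the Brown--Resnick fields whose variogram has a jump at the origin. The case $T=\N$, $d\equiv0$ gives the exchangeable max-stable sequences with i.i.d.\ marks studied by Mai \cite{Mai}, among them the logistic and the Galambos models.

Here is our main result. Throughout, primes refer to a second model on the same $(T,d)$.

\begin{Thm}\label{thm:1}
Consider two models of the form \eqref{eq:model}, and assume that $F$ is not a point mass. The following are equivalent:
\begin{enumerate}[(i)]
\item $\Pi\eqd\Pi'$;
\item $F=F'$ and $X\eqd X'$;
\item $Z\eqd Z'$.
\end{enumerate}
\end{Thm}

The nugget may be discrete, and it may be confined to an arbitrarily short interval around $1$. The theorem is false for a constant nugget, and also for marks that are only conditionally i.i.d.\ within each storm (Examples \ref{ex:nonugget} and \ref{ex:exch}). Its simplest case is a converse to \cite[Proposition 1.1]{SW}.

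\begin{Coro}\label{coro:logistic}
Let $\alpha\in(0,1)$, and let $Z(k)=\bigvee_\ell\xi_\ell Y_\ell(k)$, $k\in\N$, with i.i.d.\ marks of mean one. The hitting partition is $\PD(\alpha,0)$ if and only if the marks are $1/\alpha$-Fr\'echet, that is, if and only if $Z$ is $\alpha$-logistic.
\end{Coro}

The proof has three steps. First, near each site the hitting partition is asymptotically a paintbox partition, as in \cite{SW}, though for general marks its weights have no closed form. Second, these weights are the gradient of a convex function of the logarithms of the storm sizes. They are thus an optimal transport of a Poisson process whose law is known, and uniqueness of the transport identifies $F$. Third, the weights reveal the ranking of the strongest storms at each site, and we recover the law of $X$ from the rankings. This step is hardest when the marks are bounded away from $0$ and $\infty$, for then only finitely many storms are ranked at each site.

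We know of no earlier nonparametric identification of a max-stable law from its hitting partition. The closest result concerns Fr\'echet marks only: the law of the normalized jumps of a subordinator determines its L\'evy density up to scale \cite[Section 4.1]{Pit}. Several of our tools are borrowed. The second step adapts the uniqueness of monotone transport maps \cite{Bre,McC}. Convex duality and the inversion of choice probabilities are standard in discrete choice theory \cite{HM,GS}. That theory also shows that choice probabilities, as a known function of the utilities, determine the noise \cite{Yel,RY}. Our difficulty is that the utilities, which are the storm sizes, are never observed. The third step uses the idea that pattern densities determine a permuton \cite{HKMRS}.

Section \ref{sec:paintbox} introduces a max-infinitely-divisible (max-i.d.) version of the model, states our results for it, and constructs the local paintboxes. Section \ref{sec:nugget} identifies the nugget, and Section \ref{sec:latent} the latent field. Section \ref{sec:examples} contains examples.

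\section{Local paintboxes of max-i.d.\ fields}\label{sec:paintbox}

Let the storms $\{\varphi_\ell\}_{\ell\in\N}$ now be a Poisson process on $[0,\infty)^T\setminus\{0\}$ with a $\sigma$-finite intensity $\mu$. Let the marks be i.i.d., non-negative and independent of the storms, with $F(0)<1$. Set
\begin{equation}\label{eq:maxid}
X(t):=\bigvee_{\ell=1}^\infty\varphi_\ell(t),\qquad Z(t):=\bigvee_{\ell=1}^\infty\varphi_\ell(t)Y_\ell(t).
\end{equation}
Let $\nu_t$ be the image of $\mu$ under $\varphi\mapsto\varphi(t)$, restricted to $(0,\infty)$. Write $\bar\nu_t(x):=\nu_t((x,\infty))$ and $\bar F:=1-F$, with $\bar F(z/0):=0$. We assume that for all $t\in T$ and $z>0$,
\begin{gather}
\nu_t \mbox{ is infinite and atomless, and }\int\bar F(z/x)\,\nu_t(dx)<\infty,\label{eq:A1}\\
\int\big|\bar F(z/\varphi(s))-\bar F(z/\varphi(t))\big|\,\mu(d\varphi)\to0\quad\mbox{as } d(s,t)\to0.\label{eq:A2}
\end{gather}
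By \eqref{eq:A1}, the positive values among $\varphi_\ell(t)Y_\ell(t)$ form a Poisson process whose intensity is infinite, atomless, and finite away from zero. So the winner $\ell^*(t)$ is a.s.\ unique, and $\Pi$ is defined as before. Also $\bar\nu_t$ is finite, so the positive values among $\varphi_\ell(t)$ can be ranked as
\[
\vv J(t)=(J_1(t)>J_2(t)>\cdots).
\]

The model \eqref{eq:model} satisfies both assumptions: there $\nu_t(dx)=x^{-2}dx$, and the integral in \eqref{eq:A2} equals $\E|f(s)-f(t)|/z$. The sub-Fr\'echet sequences of \cite{SW} with an atomless L\'evy measure satisfy them as well, with $T=\N$ and $d\equiv0$.

Let $y_-$ and $y_+$ be the endpoints of the support of $F$, and put
\[
c:=y_+/y_-\in[1,\infty].
\]
Thus $c=1$ for a constant nugget, and $c=\infty$ if $y_-=0$ or $y_+=\infty$. A {\em rescaling} of a measure on $[0,\infty)$ is its image under $x\mapsto\lambda x$ for some $\lambda>0$.

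\begin{Thm}\label{thm:2}
Consider two models \eqref{eq:maxid} that satisfy \eqref{eq:A1} and \eqref{eq:A2}, and suppose that $\Pi\eqd\Pi'$.
\begin{enumerate}[(i)]
\item If $c=\infty$, then $X$ and $X'$ have the same copulas.
\item Suppose that $\log Z(t)$ and $\log Z'(t)$ are integrable at a site $t$. If $\nu_t=\nu_t'$, and the support of this measure contains an interval $(0,\delta)$, then $F'$ is a rescaling of $F$.
\item Suppose that $\log Z(t)$ and $\log Z'(t)$ are integrable at a site $t$. If $F=F'$, and the support of this law contains an interval $(0,\delta)$ or $(\delta,\infty)$, then $\nu'_t$ is a rescaling of $\nu_t$.
\end{enumerate}
\end{Thm}

Parts (ii) and (iii) are proved in Section \ref{sec:nugget}, and part (i) in Section \ref{sec:latent}. We begin by describing what can be read from $\Pi$.

Let $\vv Y=(Y_1,Y_2,\dots)$ be i.i.d.\ with law $F$. Call a strictly decreasing positive sequence $\vv x$ {\em regular} for $F$ if, almost surely, $x_iY_i\to0$ and $\max_ix_iY_i$ is attained at a unique index. We call this index the winner of $(\vv x,\vv Y)$, and denote its law by $\vv w^F(\vv x)$:
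\[
w^F_j(\vv x):=\P(x_jY_j>x_iY_i\mbox{ for all } i\ne j),\qquad j\in\N.
\]
By Fubini's theorem, $\vv J(t)$ is a.s.\ regular.

\begin{Lem}\label{lem:order}
Let $\vv x$ be regular. Then $w_j^F(\vv x)>0$ if and only if $j=1$ or $x_1<cx_j$. The positive weights are strictly decreasing in $j$.
\end{Lem}

\begin{proof}
The case $c=1$ is clear, so let $c>1$. If $x_1\ge cx_j$, then $x_jY_j\le x_1Y_1$ a.s., and $w_j^F(\vv x)=0$. If $x_1<cx_j$, choose $y\in\supp F$ and $z$ such that $x_1y_-<z<x_jy$. Each event $\{x_kY_k\le z\}$ has positive probability, and the probabilities of their complements are summable by the Borel--Cantelli lemma. So the intersection of these events has positive probability. Imposing them for $k\ne j$, and taking $Y_j$ close to $y$, gives $w_j^F(\vv x)>0$.

Now let $i<j$. If $j$ wins, then $i$ wins after $Y_i$ and $Y_j$ are exchanged. With positive probability, $Y_i$ and $Y_j$ are both close to $y$ and $x_kY_k\le z$ for all other $k$. In that case $i$ wins both before and after the exchange. Hence $w_i^F(\vv x)>w_j^F(\vv x)$.
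\end{proof}

\begin{Def}
Set $W_\ell(t):=w^F_j(\vv J(t))$ if $\varphi_\ell(t)=J_j(t)$, and $W_\ell(t):=0$ if $\varphi_\ell(t)=0$. The storm $\ell$ is {\em visible} at $t$ if $W_\ell(t)>0$. At each site, list the visible storms in decreasing order of $\varphi_\ell(t)$. The {\em visible rankings} consist of the lengths of these lists, together with the record of which entries of different lists are the same storm.
\end{Def}

\begin{Prop}\label{prop:paintbox}
The weights $\vv w^F(\vv J(t))$, $t\in T$, and the visible rankings are a.s.\ measurable functions of $\Pi$. If $\Pi\eqd\Pi'$, then they have the same law in the two models.
\end{Prop}

\begin{proof}
Fix $t$ and distinct sites $t_n$ with $d(t_n,t)\to0$. Set $L_n:=\argmax_\ell\varphi_\ell(t)Y_\ell(t_n)$. Given the storms, the $L_n$ are i.i.d.\ with law $(W_\ell(t))_{\ell\in\N}$. We claim that
\begin{equation}\label{eq:Ln}
\P(L_n\ne\ell^*(t_n))\to0.
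\end{equation}
Given $\varepsilon>0$, there is a finite set of levels $z>0$, not depending on $n$, such that with probability at least $1-\varepsilon$ one of them lies strictly between the two largest values of $\varphi_\ell(t)Y_\ell(t_n)$. For each level $z$, the integral in \eqref{eq:A2} with $s=t_n$ is the expected number of $\ell$ such that exactly one of $\varphi_\ell(t)Y_\ell(t_n)$ and $\varphi_\ell(t_n)Y_\ell(t_n)$ exceeds $z$. If there is no such $\ell$ at a separating level, then $L_n=\ell^*(t_n)$. This proves \eqref{eq:Ln}.

By \eqref{eq:Ln} and the law of large numbers, for each $s\in T$,
\[
\frac1N\#\{n\le N: t_n\mbox{ and $s$ are in the same block}\}\to W_{\ell^*(s)}(t)\quad\mbox{in probability}.
\]
The left-hand side is a function of $\Pi$ that does not depend on the model. Moreover, along a deterministic subsequence we have $L_n=\ell^*(t_n)$ eventually, almost surely. So every storm visible at $t$ wins at some site, and corresponds to a block of $\Pi$. By Lemma \ref{lem:order}, ranking the blocks by their positive limiting frequencies yields both $\vv w^F(\vv J(t))$ and the list of storms visible at $t$.
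\end{proof}

We shall use three standard tools. The first is the multivariate Mecke formula \cite[Theorem 4.4]{LP}: for a Poisson process $\Phi$ with $\sigma$-finite intensity $\mu$ and a measurable $h\ge0$,
\[
\E\sum_{x_1,\dots,x_k\in\Phi\ \rm distinct}h(x_1,\dots,x_k,\Phi)=\int\E h(x_1,\dots,x_k,\Phi\cup\{x_1,\dots,x_k\})\,d\mu^{\otimes k}.
\]
The second is a coupling. If $g(U)\eqd g'(U')$ for Borel maps $g,g'$ between Polish spaces, then $U$ and $U'$ can be coupled so that $g(U)=g'(U')$ a.s.; one takes them conditionally independent given the common value. The third is a form of the method of moments.

\begin{Lem}\label{lem:moments}
Let $A\ge0$ satisfy $\E e^{\varepsilon A}<\infty$ for some $\varepsilon>0$, and let $0\le M_k\le(1+A)^{n_k}$ for $k\in\N$, with constants $n_k$. Among families with these properties, the mixed moments of $(A,M_1,M_2,\dots)$ determine its law.
\end{Lem}

\begin{proof}
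For each monomial $P$ in the $M_k$, the finite measure $\E[P;A\in\cdot\,]$ has an exponential moment, so it is determined by its moments. This gives the law of $A$, and the conditional mixed moments of the $M_k$ given $A$. Given $A$, each $M_k$ is bounded.
\end{proof}

\section{The nugget law and optimal transport}\label{sec:nugget}

Write $H(\vv x,\vv y):=\log\max_ix_iy_i$. Formally, $\vv w^F(\vv x)$ is the gradient of the convex function $\log\vv x\mapsto\E H(\vv x,\vv Y)$. The next lemma is the consequence of this fact that we need. Its proof requires no differentiation.

\begin{Lem}\label{lem:OT}
Let $\vv J$ and $\vv J'$ be random sequences, regular for $F$ and $F'$ respectively, such that $\vv w^F(\vv J)=\vv w^{F'}(\vv J')$ a.s. Let $\vv Y$ and $\vv Y'$ be i.i.d.\ sequences with laws $F$ and $F'$, each independent of $(\vv J,\vv J')$. If the four variables below are integrable, then
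\begin{equation}\label{eq:OT}
\E H(\vv J,\vv Y)+\E H(\vv J',\vv Y')\le\E H(\vv J',\vv Y)+\E H(\vv J,\vv Y').
\end{equation}
In case of equality, the winner of $(\vv J,\vv Y)$ a.s.\ also maximizes $J'_iY_i$.
\end{Lem}

\begin{proof}
Given $(\vv J,\vv J')$, the winners of $(\vv J,\vv Y)$ and of $(\vv J',\vv Y')$ have the same law. We may therefore couple $\vv Y$ and $\vv Y'$, conditionally on $(\vv J,\vv J')$, so that the two winners are the same index $L$. Then
\[
H(\vv J,\vv Y)+H(\vv J',\vv Y')=\log(J'_LY_L)+\log(J_LY'_L).
\]
The two terms on the right are at most $H(\vv J',\vv Y)$ and $H(\vv J,\vv Y')$, respectively. Both assertions follow by taking expectations.
\end{proof}

The two sides of \eqref{eq:OT} are equal if $\vv J\eqd\vv J'$, and also if $F=F'$. These two cases give parts (ii) and (iii) of Theorem \ref{thm:2}. We drop the site $t$ from the notation.

\begin{proof}[Proof of Theorem \ref{thm:2}(ii)]
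By Proposition \ref{prop:paintbox}, we can couple $\vv J$ and $\vv J'$ so that $\vv w^F(\vv J)=\vv w^{F'}(\vv J')$. Since $\vv J\eqd\vv J'$, both sides of \eqref{eq:OT} equal $\E\log Z+\E\log Z'$, and $\vv J'$ is regular for $F$ too. By Lemma \ref{lem:OT}, $(\vv J,\vv Y)$ and $(\vv J',\vv Y)$ have the same winner. Hence
\begin{equation}\label{eq:samemap}
\vv w^F(\vv J')=\vv w^F(\vv J)=\vv w^{F'}(\vv J')\quad\mbox{a.s.}
\end{equation}
In words, the maps $\vv w^F$ and $\vv w^{F'}$ agree at almost every Poisson configuration.

Next we pass to finite configurations. Fix $k\ge1$ and $\varepsilon\in(0,\delta)$, and condition on the event that exactly $k+1$ points of $\vv J'$ exceed $\varepsilon$. In random order, these points are i.i.d.\ with law proportional to $\nu$ on $(\varepsilon,\infty)$, and they are independent of the remaining points. By \eqref{eq:samemap}, for $\nu^{\otimes(k+1)}$-a.e.\ $(x_0,\dots,x_k)\in(\varepsilon,\infty)^{k+1}$, the probability
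\[
\P\big(x_0Y_0\ge x_iY_i\mbox{ for }1\le i\le k,\ \ x_0Y_0>Z_\varepsilon\big)
\]
is the same for both nugget laws. Here $Z_\varepsilon$ is independent of $Y_0,\dots,Y_k$, and is the largest marked value of a Poisson process with intensity $\nu$ on $(0,\varepsilon]$. Ties play no role, as $\nu$ is atomless. By \eqref{eq:A1}, $Z_\varepsilon\to0$ in probability as $\varepsilon\downarrow0$. We obtain, for $\nu^{\otimes(k+1)}$-a.e.\ $(x_0,\dots,x_k)$ and with $r_i=x_0/x_i$,
\begin{equation}\label{eq:finite}
\int_{(0,\infty)}\prod_{i=1}^kF(r_iy)\,dF(y)=\int_{(0,\infty)}\prod_{i=1}^kF'(r_iy)\,dF'(y).
\end{equation}
These ratio vectors are dense in $(0,\infty)^k$, because $\supp\nu\supset(0,\delta)$. Approximating from above shows that \eqref{eq:finite} holds for all $r_1,\dots,r_k>0$.

Taking $k=1$ and $r_1\to\infty$ gives $F(0)=F'(0)$. Let $\widetilde Y$ and $\widetilde Y'$ have laws $F$ and $F'$ conditioned on $(0,\infty)$. By \eqref{eq:finite}, the bounded families $(F(r\widetilde Y))_r$ and $(F'(r\widetilde Y'))_r$, indexed by rational $r>0$, have the same mixed moments, and hence the same law. Couple them to be equal. A single realization provides $y,y'>0$ with $F(ry)=F'(ry')$ for all rational $r>0$. By right-continuity, $F'$ is a rescaling of $F$.
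\end{proof}

\begin{Lem}\label{lem:invert}
Suppose that $\supp F$ contains $(0,\delta)$ or $(\delta,\infty)$. If $\vv x$ and $\vv x'$ are regular, and $(\vv x,\vv Y)$ and $(\vv x',\vv Y)$ a.s.\ have the same winner, then $\vv x'$ is a multiple of $\vv x$.
\end{Lem}

\begin{proof}
Suppose that $x_1/x_j\ne x'_1/x'_j$. Choose $y_1,y_j$ in the given interval with $y_j/y_1$ strictly between these two ratios, and choose $y_0\in(y_-,y_1)$. As in Lemma \ref{lem:order}, with positive probability $(Y_1,Y_j)$ is close to $(y_1,y_j)$ and $Y_k\le y_0\min(x_1/x_k,x_1'/x_k')$ for all $k\notin\{1,j\}$. On this event one of the two winners is $1$ and the other is $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(iii)]
Couple $\vv J$ and $\vv J'$ so that their weights agree. As $F=F'$, equality holds in \eqref{eq:OT}. By Lemmas \ref{lem:OT} and \ref{lem:invert}, $\vv J'$ is a random multiple of $\vv J$. For L\'evy densities of subordinators, the conclusion now follows from \cite[Section 4.1]{Pit}. Here is an argument for the general case.

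By the Mecke formula, $\E\prod_{i=1}^k\bar\nu(r_iJ_1)$ is the expected number of tuples $(x_1,\dots,x_k)$ of distinct points of $\vv J$ such that each $x_i$ exceeds $r_i$ times the largest point outside the tuple. This number is unchanged when $\vv J$ is rescaled. For $r\ge1$, the variable $\bar\nu(rJ_1)$ is at most $\bar\nu(J_1)$, which is standard exponential. By Lemma \ref{lem:moments}, there is a coupling in which $\bar\nu(rJ_1)=\bar\nu'(rJ'_1)$ for all rational $r\ge1$, and so for all $r\ge1$.

Since $J_1$ takes arbitrarily small values, there are $x_n\downarrow0$ and $\lambda_n>0$ such that $\bar\nu(x_1)>0$ and $\bar\nu(x)=\bar\nu'(\lambda_nx)$ for $x\ge x_n$. In particular $\bar\nu'(\lambda_nx)=\bar\nu'(\lambda_1x)$ for $x\ge x_1$. If $\lambda_n\ne\lambda_1$, iterating this identity gives $\bar\nu(x_1)=\lim_{x\to\infty}\bar\nu'(x)=0$, a contradiction. So all $\lambda_n$ are equal, and $\nu'$ is a rescaling of $\nu$.
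\end{proof}

The same lemmas show that a single partition can determine the realized latent field.

\begin{Coro}\label{coro:single}
In the model \eqref{eq:model}, suppose that $\supp F$ contains $(0,\delta)$ or $(\delta,\infty)$. Then $X$ is a.s.\ equal to a measurable function of $\Pi$.
\end{Coro}

\begin{proof}
Almost surely, $\vv J(t)$ lies in the Borel set of regular $\vv x$ with $\E|H(\vv x,\vv Y)|<\infty$ and $jx_j\to1$. By Lemma \ref{lem:OT}, applied to deterministic sequences, and Lemma \ref{lem:invert}, the map $\vv w^F$ is injective on this set. An injective Borel map has a Borel inverse \cite[Corollary 15.2]{Kec}. Now use Proposition \ref{prop:paintbox} and $X(t)=J_1(t)$.
\end{proof}

\section{The latent field and the visible rankings}\label{sec:latent}

When $c=\infty$, the visible rankings give the moments of the standardized latent field directly.

\begin{proof}[Proof of Theorem \ref{thm:2}(i)]
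By Lemma \ref{lem:order}, infinitely many storms are visible at a site if and only if $c=\infty$. So $c'=\infty$ as well, and in both models every storm with $\varphi_\ell(t)>0$ is visible at $t$. The variables $\eta(t):=\bar\nu_t(X(t))$ are standard exponential. For sites $t_1,\dots,t_k$, not necessarily distinct, the Mecke formula gives
\[
\E\prod_{i=1}^k\eta(t_i)=\E\,\#\Big\{(\ell_1,\dots,\ell_k)\mbox{ distinct}:\ \varphi_{\ell_i}(t_i)>\max_{\ell\notin\{\ell_1,\dots,\ell_k\}}\varphi_\ell(t_i)\mbox{ for all }i\Big\}.
\]
The count on the right is a function of the visible rankings. By Proposition \ref{prop:paintbox}, the fields $\eta$ and $\eta'$ have the same mixed moments. By Lemma \ref{lem:moments}, they have the same finite-dimensional laws. Finally, $e^{-\eta(t)}$ is the probability integral transform of $X(t)$.
\end{proof}

For $1<c<\infty$ we see only the storms within a factor $c$ of the strongest one. Max-stability makes up for the missing information.

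\begin{Prop}\label{prop:bounded}
Consider two models \eqref{eq:model} with $F=F'$ and $1<c<\infty$. If their visible rankings have the same law, then $X\eqd X'$.
\end{Prop}

Fix distinct sites $t_1,\dots,t_n$. Operations on vectors are componentwise. Represent each storm $\varphi$ that does not vanish at all these sites by the point $\vv x=(1/\varphi(t_i))_{i\le n}$ of $(0,\infty]^n$. These points form a Poisson process. Its intensity $\Lambda$ satisfies $\Lambda(\lambda B)=\lambda\Lambda(B)$, and its margins on $(0,\infty)$ are Lebesgue measure. The componentwise minimum of the points is $\vv\eta=(1/X(t_i))_{i\le n}$, and $\vv x$ is visible at $t_i$ if and only if $x_i<c\eta_i$. We must identify the stable tail dependence function
\[
V(\vv a):=\Lambda\{\vv x:x_i\le a_i\mbox{ for some }i\}=\E\max_{i\le n}a_if(t_i).
\]

For $\vv a\in(0,\infty)^n$ and $y\in[1,c]$, set
\[
S_{\vv a}:=\Big\{\vv x:1<\min_i\frac{x_i}{a_i}<c\Big\},\qquad m_{\vv a,i}(y):=\Lambda\{\vv x\in S_{\vv a}:x_i<ya_i\}.
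\]
Let $\varrho_{\vv a}$ be the image of the restriction of $\Lambda$ to $S_{\vv a}$ under the map
\[
\vv x\mapsto\big(m_{\vv a,i}((x_i/a_i)\wedge c)\big)_{i\le n}.
\]
This measure has total mass $(c-1)V(\vv a)$. It describes a patch of $\Lambda$, with the location of the patch and the scales on its axes erased. The first lemma shows that a random patch is identified, and the second restores the scales. We then recover the locations by gluing the patches together.

\begin{Lem}\label{lem:patch}
Under the assumptions of Proposition \ref{prop:bounded}, $\vv\eta$ and $\vv\eta'$ can be coupled so that $\varrho_{\vv\eta}=\varrho'_{\vv\eta'}$ a.s.
\end{Lem}

\begin{proof}
The Poisson points in $S_{\vv\eta}$ are the storms that are visible at some $t_i$ and ranked first at none. Adding or removing such points does not change $\vv\eta$. The Mecke formula therefore gives, for $h\ge0$,
\begin{equation}\label{eq:cox}
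\E\sum_{\vv x^1,\dots,\vv x^k\in S_{\vv\eta}}h(\vv\eta,\vv x^1,\dots,\vv x^k)=\E\int_{S_{\vv\eta}^k}h(\vv\eta,\cdot\,)\,d\Lambda^{\otimes k},
\end{equation}
where the sum is over distinct Poisson points. Suppose that $h$ depends only on which of the $k$ points are visible at each site, and on the order of those that are. Then the sum is a function of the visible rankings, so \eqref{eq:cox} has the same value in both models.

For a multi-index $\kappa$, let $M_\kappa:=\int\vv z^\kappa\varrho_{\vv\eta}(d\vv z)$. This is the $\Lambda^{\otimes(1+|\kappa|)}$-measure of the set of tuples $(\vv x,(\vv x^{i,j})_{i\le n,\,j\le\kappa_i})$ in $S_{\vv\eta}$ such that $x^{i,j}_i<x_i\wedge c\eta_i$ for all $i,j$. Hence $M_\kappa$, and every finite product of such variables, is an integral of the type just described. Moreover $M_\kappa\le A^{1+|\kappa|}$, where $A:=M_0=(c-1)V(\vv\eta)\le(c-1)\sum_i\eta_i$ has an exponential moment. By Lemma \ref{lem:moments}, the families $(M_\kappa)$ and $(M'_\kappa)$ have the same law. Couple them to be equal. A finite measure with bounded support is determined by its moments, so $\varrho_{\vv\eta}=\varrho'_{\vv\eta'}$.
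\end{proof}

Call $\vv a$ {\em attainable} for $\Lambda$ if for each $i$ there is $\vv x\in\supp\Lambda$ with $\vv x\ge\vv a$ and $x_i=a_i$. All Poisson points lie in $\supp\Lambda$, so $\vv\eta$ is a.s.\ attainable.

\begin{Lem}\label{lem:scale}
Let $\vv a$ and $\vv a'$ be attainable for $\Lambda$ and $\Lambda'$, respectively. If $\varrho_{\vv a}=\varrho'_{\vv a'}$, then $V(\vv a\vv y)=V'(\vv a'\vv y)$ for all $\vv y\in[1,c]^n$.
\end{Lem}

\begin{proof}
Comparing total masses gives $V(\vv a)=V'(\vv a')$. Let $\vv U$ have the law of $\vv x/\vv a$ under the normalized restriction of $\Lambda$ to $S_{\vv a}$. By homogeneity, $\vv U=R\vv\Theta$, where $R=\min_iU_i$ is uniform on $(1,c)$ and independent of $\vv\Theta$. Define $\vv U'=R'\vv\Theta'$ in the same way. Since $\supp\Lambda$ is a cone and $\vv a$ is attainable,
\begin{equation}\label{eq:ray}
\mbox{for all $i$ and $r\in(1,c)$, the support of $\vv U$ has a point $\vv u$ with }u_i=\min_ju_j=r.
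\end{equation}
So the continuous function $m_{\vv a,i}$ is strictly increasing. Its range is the support of the $i$-th margin of $\varrho_{\vv a}$. The same holds in the second model. Therefore $\psi_i:=(m'_{\vv a',i})^{-1}\circ m_{\vv a,i}$ is an increasing homeomorphism of $[1,c]$, and
\begin{equation}\label{eq:psi}
\vv U\wedge c\ \eqd\ \widetilde{\vv U}:=\big(\psi_i^{-1}(U'_i\wedge c)\big)_{i\le n}.
\end{equation}
We show that every $\psi_i$ is the identity.

Put $K(r):=\max_j\psi_j(r)/\Theta'_j$, a random increasing homeomorphism of $[1,c]$. For $r\in(1,c)$, we have $\min_j\widetilde U_j\le r$ if and only if $R'\le K(r)$. So, given $\vv\Theta'$, the variable $\min_j\widetilde U_j$ has law $dK(r)/(c-1)$. Its unconditional law is uniform by \eqref{eq:psi}, and hence $\E K(r)=r$. When $\min_j\widetilde U_j=r$, the minimizing indices are those that attain the maximum in $K(r)$. Let $(\gamma_i(r))_{i\le n}$ be the uniform distribution on these indices.

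Let $p_i$ be the probability that a uniformly chosen minimizing index of $\vv\Theta$ equals $i$. Compute the joint law of the minimum and of a uniformly chosen minimizing index on both sides of \eqref{eq:psi}. This gives
\[
p_i\,dr=\E[\gamma_i(r)\,dK(r)]
\]
as measures on $(1,c)$. The Stieltjes measure of a continuous function of bounded variation vanishes on the zero set of that function. Applying this to $K-\psi_i/\Theta_i'$, we get $dK=K\,d\log\psi_i$ on the set where $\gamma_i>0$. Thus
\[
p_i\,dr=q_i(r)\,d\log\psi_i(r),\quad\mbox{where}\quad q_i(r):=\E[\gamma_i(r)K(r)],\quad\sum_iq_i(r)=r.
\]
If $p_i>0$, it follows that $q_i>0$ a.e., and that $d\log\psi_i\ge p_i\,dr/q_i$. By the Cauchy--Schwarz inequality,
\[
\log c=\sum_ip_i\int_1^cd\log\psi_i\ge\int_1^c\sum_{i:p_i>0}\frac{p_i^2}{q_i(r)}\,dr\ge\int_1^c\frac{dr}r=\log c.
\]
Both inequalities are therefore equalities. Whenever $p_i>0$, this forces $q_i(r)=p_ir$ a.e.\ and $d\log\psi_i=dr/r$, so $\psi_i$ is the identity. By symmetry, the same holds whenever $p'_i>0$.

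Let $I$ be the set of $i$ for which $\psi_i$ is the identity. We have shown that the minima of $\vv U\wedge c$ and of $(\psi_i(U_i\wedge c))_{i\le n}\eqd\vv U'\wedge c$ are both a.s.\ attained at indices in $I$. So these two minima are equal, and $\psi_i(U_i\wedge c)\ge\min_jU_j$ a.s.\ for every $i$. By continuity and \eqref{eq:ray}, $\psi_i(r)\ge r$ for all $r\in(1,c)$. By symmetry $\psi_i^{-1}(r)\ge r$, and so $\psi_i$ is the identity for every $i$.

Hence $\vv U\wedge c\eqd\vv U'\wedge c$. It remains to note that, for $\vv y\in[1,c]^n$,
\[
V(\vv a\vv y)=V(\vv a)+(c-1)V(\vv a)\,\P(U_i<y_i\mbox{ for some }i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Set $g(\vv u):=\log V(e^{\vv u})$ and $\osc\vv u:=\max_iu_i-\min_iu_i$ for $\vv u\in\R^n$. The function $g$ is convex by H\"older's inequality, and
\[
g(\vv u+\lambda\vv 1)=g(\vv u)+\lambda,\qquad\max_iu_i\le g(\vv u)\le\max_iu_i+\log n.
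\]
Define $g'$ from $V'$ in the same way. By Lemmas \ref{lem:patch} and \ref{lem:scale}, almost every value $(\vv a,\vv a')$ of the coupled pair $(\vv\eta,\vv\eta')$ satisfies
\begin{equation}\label{eq:local}
g(\log\vv a+\vv h)=g'(\log\vv a'+\vv h)\quad\mbox{whenever }\osc\vv h\le\log c.
\end{equation}
We glue these identities by means of the Legendre transform
\[
g^*(\vv p):=\sup_{\vv u\in\R^n}\{\langle\vv p,\vv u\rangle-g(\vv u)\},
\]
which is finite exactly on the probability simplex. Let $\Delta$ be the set of probability vectors with positive entries, and let $\vv p\in\Delta$. The objective is invariant under adding constants to $\vv u$. It tends to $-\infty$ as $\osc\vv u\to\infty$, locally uniformly in $\vv p$. So a maximizer $\vv u$ exists. Write $N_{\vv u}:=\max_ie^{u_i}f(t_i)$. Every maximizer satisfies
\begin{equation}\label{eq:active}
\P\big(e^{u_i}f(t_i)=N_{\vv u}>0\big)>0,\qquad i=1,\dots,n.
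\end{equation}
Otherwise the right derivative of $g$ in $u_i$ would vanish by dominated convergence, whereas $p_i>0$.

The maximizer is unique up to constants. Indeed, let $\vv u$ and $\vv v$ be maximizers, normalized by $g(\vv u)=g(\vv v)=0$. Their midpoint $\vv m$ is then a maximizer with $g(\vv m)=0$. We have $N_{\vv m}\le\sqrt{N_{\vv u}N_{\vv v}}\le(N_{\vv u}+N_{\vv v})/2$, and $N_{\vv m},N_{\vv u},N_{\vv v}$ all have mean one. So these three variables are a.s.\ equal. On the event in \eqref{eq:active} for $\vv m$, the numbers $e^{u_i}f(t_i)$ and $e^{v_i}f(t_i)$ are at most $N_{\vv m}$ and have geometric mean $N_{\vv m}>0$. Hence $u_i=v_i$. Denote the normalized maximizer by $\vv u(\vv p)$. By uniqueness and compactness, it is continuous on $\Delta$.

Fix $\vv p_0\in\Delta$ and $c_0\in(1,c)$, and set $\vv b:=e^{\vv u(\vv p_0)}$. By \eqref{eq:active}, each of the sets $\{\vv x\in S_{\vv b}:x_i<c_0b_i\}$ has positive $\Lambda$-measure. With positive probability, each of them contains a Poisson point while $\{\vv x:x_i\le b_i\mbox{ for some }i\}$ contains none. On this event $\vv b\le\vv\eta\le c_0\vv b$. So \eqref{eq:local} holds for some $(\vv a,\vv a')$ with $\osc(\vv u(\vv p_0)-\log\vv a)<\log c$.

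For $\vv p$ near $\vv p_0$, we can then write $\vv u(\vv p)=\log\vv a+\vv h$ with $\osc\vv h<\log c$. By \eqref{eq:local}, $\log\vv a'+\vv h$ is a local maximizer of the concave function $\langle\vv p,\cdot\,\rangle-g'$, and hence a global one. It follows that
\[
(g')^*(\vv p)-g^*(\vv p)=\langle\vv p,\log\vv a'-\log\vv a\rangle\quad\mbox{for $\vv p$ near $\vv p_0$}.
\]
Thus $(g')^*-g^*$ is locally affine on the connected set $\Delta$. So it equals $\langle\vv p,\vv\beta\rangle$ on $\Delta$ for a fixed $\vv\beta\in\R^n$. In the inversion formula $g=g^{**}$, the supremum may be restricted to the relative interior $\Delta$ of the domain of $g^*$ \cite[Corollary 12.2.2]{Roc}. Therefore $g'(\vv u)=g(\vv u-\vv\beta)$, that is, $V'(\vv a)=V(\vv ae^{-\vv\beta})$. Both $V$ and $V'$ extend continuously to the unit vectors, where they equal $1$. So $\vv\beta=\vv0$ and $V=V'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
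Assume (i). We have $\nu_t(dx)=\nu'_t(dx)=x^{-2}dx$, and $\log Z(t)$ and $\log Z'(t)$ are standard Gumbel. By Theorem \ref{thm:2}(ii), $F'$ is a rescaling of $F$. Both have mean one, so $F=F'$. Since $F$ is not a point mass, $c>1$. Now $X\eqd X'$ follows from Theorem \ref{thm:2}(i) if $c=\infty$, and from Propositions \ref{prop:paintbox} and \ref{prop:bounded} if $c<\infty$. This proves (ii).

Next, (ii) implies (iii) because, for distinct sites,
\[
\P(Z(t_i)\le z_i,\ i\le n)=\exp\big(-\E V(Y_1/z_1,\dots,Y_n/z_n)\big).
\]
Finally, the law of $(Z(t_i))_{i\le n}$ determines its exponent measure. This is the intensity of the Poisson process from which the restriction of $\Pi$ to these sites is defined. So (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:logistic}]
By \cite[Proposition 1.1]{SW}, storms with intensity $\alpha x^{-\alpha-1}dx$ and i.i.d.\ $1$-Fr\'echet marks give the partition $\PD(\alpha,0)$. Raising storms and marks to the power $\alpha$, and rescaling the marks, does not change the winners. The result is the model \eqref{eq:model} on $T=\N$, with $f\equiv1$ and $1/\alpha$-Fr\'echet marks. Now apply Theorem \ref{thm:1}.
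\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

\begin{Example}
For $1/\alpha$-Fr\'echet marks, as in the Reich--Shaby model, the computation in \cite{SW} gives $w_j^F(\vv x)\propto x_j^{1/\alpha}$. Let $P_1(t)>P_2(t)>\cdots$ be the local frequencies of the blocks of $\Pi$ at $t$. Then Corollary \ref{coro:single} takes the explicit form
\[
X(t)=\lim_{j\to\infty}\frac1j\left(\frac{P_1(t)}{P_j(t)}\right)^\alpha\quad\mbox{a.s.}
\]
\end{Example}

\begin{Example}
Let $T=\N$ and $d\equiv0$, and take constant storms with intensity $\theta x^{-1}e^{-x}dx$. It is shown in \cite{SW} that $1$-Fr\'echet marks give the partition $\PD(0,\theta)$, and that $Z(1)$ is then distributed as a product of independent gamma and Fr\'echet variables. By Theorem \ref{thm:2}(ii), no other i.i.d.\ marks that satisfy \eqref{eq:A1} and $\E|\log Z(1)|<\infty$ give $\PD(0,\theta)$ with these storms.
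\end{Example}

\begin{Example}\label{ex:nonugget}
Theorem \ref{thm:1} fails without a nugget. Take a bivariate H\"usler--Reiss law with concurrence probability $p\in(0,1)$, and the bivariate logistic law with $\alpha=1-p$, which has the same concurrence probability. Let $(A,B)$ have either law, with standard Fr\'echet margins. Given that $A$ and $B$ come from different storms, $B/A$ has a positive density on $(0,\infty)$. Let $\kappa$ be the corresponding quantile function. On $T=\Q\cap(0,1)$, let $Z(t)=X(t)$ be $\kappa(t)A\vee B$, rescaled to have a standard margin. In both models, $\Pi$ has one block with probability $p$, and otherwise it cuts $T$ at a uniform point of $(0,1)$. The two fields have different laws, since $Z(t)$ tends to $B$ as $t\downarrow0$ and to $A$ as $t\uparrow1$.
\end{Example}

\begin{Example}\label{ex:exch}
Independence of the marks cannot be weakened to exchangeability. Let $\alpha\in(0,1)$, and let $\lambda$ be the measure on $(0,1]$ with $\lambda([q,1])=q^{-\alpha}$. Let $\{(\xi_\ell,Q_\ell)\}$ be a Poisson process with intensity $x^{-2}dx\,\lambda(dq)$, and give the $\ell$-th storm conditionally i.i.d.\ Bernoulli$(Q_\ell)$ marks on $\N$. Since $\int q\,\lambda(dq)<\infty$, this defines an exchangeable max-stable sequence. In decreasing order of $\xi_\ell$, each storm wins a fraction $Q_\ell$ of the sites not yet won. This is a regenerative construction of Gnedin and Pitman, who showed that for this $\lambda$ the partition is $\PD(\alpha,0)$ \cite[Section 8]{GP}. The sequence has ties with positive probability, so it is not logistic.
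\end{Example}

\begin{Rem}
For max-i.d.\ fields our answer is partial. Under its assumptions, Theorem \ref{thm:2} identifies each of $\nu_t$ and $F$ when the other is known. We do not know general conditions under which the two are identified simultaneously, up to rescalings and a common power transformation.
\end{Rem}

\end{document}
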